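# Subexponential Planning in Totally Positive Controlled Sensing POMDPs, and the Limits of Lehmann Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies finite partially observed Markov decision processes (POMDPs) in which a controller selects sensors to observe an uncontrolled Markov chain. Suppose the transition and observation matrices are totally positive of order 2 (TP2) and the total reward lies in $[0,1]$. We show that an $\varepsilon$-optimal policy for horizon $N$ can be computed in time $\exp(\tilde O(\sqrt N/\varepsilon))$ times a polynomial in the input length, where $\tilde O$ hides logarithmic factors. No mixing, observability or monotonicity of rewards is needed. Under the exponential time hypothesis, this is impossible if the chain is controlled or either TP2 assumption is removed.

Two limits hold within the TP2 class. It is PSPACE-hard to tell whether a binary threshold decision can be made almost perfectly or hardly better than by guessing. Also, replacing every sensor by one that is at least as precise in Lehmann's order can lower the optimal accuracy of such a decision from $1-\varepsilon$ to $\frac12+\varepsilon$.

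## 1 Introduction

This paper asks how much total positivity simplifies the problem of choosing sensors for a hidden Markov chain. General POMDPs are PSPACE-hard even to approximate [5, 6], and this is the usual reason for seeking structure in them.

Lovejoy [3] and Rieder [4] used TP2 assumptions to obtain monotone value functions and myopic policy bounds. Krishnamurthy [1] applied these assumptions to controlled sensing, where the action affects the sensor but not the chain. He observed that monotonicity of the rewards is no restriction in that setting. He also proposed Lehmann precision [10] in place of Blackwell dominance, both for bounding optimal policies and for comparing optimal rewards. His argument reduces the belief space to line segments. A later version [2] states its POMDP result for two states only.

Two questions remain when there are many states. Does total positivity make the problem easier when the rewards are arbitrary? Does Lehmann precision order the optimal rewards?

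Theorem 3.2 answers both for finite models with an uncontrolled TP2 chain and TP2 sensors. Total positivity reduces the cost of approximate planning from exponential in the horizon to exponential in roughly its square root. Unless P = PSPACE, it does not reduce the cost to polynomial. Lehmann precision does not order the optimal rewards, and the reversal can be almost total.

Two intermediate results may be useful elsewhere. Theorem 4.2 shows that, under any sensing policy, the belief in such a model is on average close to the prior reweighted by a step function with few steps. Theorem 4.4 shows that a TP2 chain can turn a very small difference in detection power into an almost maximal one.

## 2 The Partially Observed Markov Decision Process

The states, actions and observations are $\{1,\dots,X\}$, $\{1,\dots,U\}$ and $\{1,\dots,Y\}$. The initial state $x_0$ has law $\pi_0$. At time $k=0,\dots,N-1$ the controller uses the history
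$$h_k=(u_0,y_1,\dots,u_{k-1},y_k)$$
to choose $u_k$, and earns the unobserved reward $r_k(x_k,u_k)$. The next state $x_{k+1}$ is drawn from row $x_k$ of the transition matrix $P_k(u_k)$. The observation $y_{k+1}$ is drawn from row $x_{k+1}$ of the observation matrix $B_k(u_k)$.

The belief $\pi_k$ is the law of $x_k$ given $h_k$. It satisfies
$$\pi_{k+1}(x)\ \propto\ B_k(u_k)_{x,y_{k+1}}\sum_{x'}\pi_k(x')P_k(u_k)_{x'x}.$$
We normalize the rewards by $r_k\ge0$ and $\sum_k\max_{x,u}r_k(x,u)\le1$, and put
$$J(\mu)=\mathbb E_\mu\sum_{k<N}r_k(x_k,u_k),\qquad J^*=\max_\mu J(\mu).$$
Some deterministic policy attains the maximum. A policy is $\varepsilon$-optimal if $J(\mu)\ge J^*-\varepsilon$. Algorithms receive all matrices and rewards explicitly as rational numbers.

*Remark. Discounted rewards.* Consider a time-invariant model with rewards $r\in[0,1]$ and discount factor $\rho$. Take $r_k=(1-\rho)\rho^kr$ and $N=\lceil\log(1/\varepsilon)/(1-\rho)\rceil$. This changes the normalized discounted reward of any policy by at most $\varepsilon$.

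## 3 Main Result

**Definition 3.1.** A nonnegative matrix is *TP2* if all its $2\times2$ minors are nonnegative.

For TP2 observation matrices, $B$ *Lehmann dominates* $\bar B$ if, for every pair of states, the two rows of $\bar B$ are a garbling of the corresponding two rows of $B$. The garbling may depend on the pair. This is Jewitt's form [11] of Lehmann's order [10].

A *detection problem* is a POMDP with no rewards before the last step. At that step the controller guesses whether the state exceeds a given threshold, an event of probability $\frac12$. It earns 1 for a correct guess and 0 otherwise.

We use three assumptions. The last two are numbered as in [1].

- **(A1)** [Uncontrolled state] $P_k(u)=P_k$ does not depend on $u$.
- **(A2)** [TP2 transition] Every transition matrix is TP2.
- **(A3)** [TP2 observation] Every observation matrix is TP2.

**Theorem 3.2 (TP2 controlled sensing).** Let $0<\varepsilon<\frac14$.

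1. *Planning.* Assume A1–A3 and put $\lambda=\log(NXUY/\varepsilon)$. An $\varepsilon$-optimal randomized policy, and $J^*$ to within $\varepsilon$, can be computed in time
$$\exp\!\big(O(\lambda^{5/2}\sqrt N/\varepsilon)\big)\cdot\mathrm{poly}(\text{input length}).$$
The policy retains $O(\lambda^{5/2}\sqrt N/\varepsilon)$ bits about its past.

2. *Hardness.* Fix $\varepsilon$. For detection problems satisfying A1–A3 with $Y=2$, it is PSPACE-hard, under polynomial-time Turing reductions, to distinguish $J^*\ge1-\varepsilon$ from $J^*\le\frac12+\varepsilon$.

3. *Lehmann precision.* There are two detection problems satisfying A1–A3, with $U=Y=2$, $X=O(\log(1/\varepsilon))$ and $N=\varepsilon^{-O(1)}$, that differ only in their sensors $B_k(u)$ and $\bar B_k(u)$. Each $B_k(u)$ Lehmann dominates $\bar B_k(u)$. Yet
$$J^*\le\tfrac12+\varepsilon\ \text{ with sensors }B,\qquad J^*\ge1-\varepsilon\ \text{ with sensors }\bar B.$$

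The proof is in Section 4.

### Discussion

**1. Assumptions.** Statement 1 needs each of A1–A3. Recall that the exponential time hypothesis (ETH) asserts that 3SAT on $n$ variables cannot be solved in time $2^{cn}$ for some $c>0$.

**Theorem 3.3.** Assume ETH. There is $\varepsilon_0>0$ with the following property. If any one of A1–A3 is dropped, then for no $c>0$ can $J^*$ be approximated within $\varepsilon_0$ in time $\exp(O(N^{1-c}))$. This holds even with $U=2$, $Y\le2$ and $X\le N$.

**2. Earlier planning algorithms.** Searching the history tree costs $(UY)^N$, and discretizing the belief simplex costs time exponential in $X$. Faster guaranteed methods assume mixing [8], or an observability condition that requires $Y\ge X$ [7]. Statement 1 allows binary sensors, arbitrarily weak signals and arbitrarily slow chains. For discounted rewards its exponent is $\tilde O(\varepsilon^{-1}(1-\rho)^{-1/2})$.

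Hsu, Lee and Rong [9] showed that a suitable small cover of the reachable beliefs permits efficient planning. Belief compression is also a well-known heuristic [21]. Here total positivity supplies an explicit cover for every model in the class. I know of no earlier subexponential bound for this class.

**3. Blackwell dominance and Lehmann precision.** A Blackwell upgrade of the sensors never lowers $J^*$, because the controller can simulate the old sensors. Theorem 3.4(1) of [1] asserts the same for a Lehmann upgrade. Statement 3 disproves this. Section 4.3 puts the example in the time-invariant discounted form of [1], for every $\rho\in(0,1)$.

The proof outlined in [1] represents the value function along a single segment. When $X\ge3$, the posteriors for different observations generally lie on different segments. Cheng and Kim [12] show that convexity alone does not make a function of the posterior Lehmann monotone. In Statement 3 the final decision is monotone and sensing is free, and the failure comes from the adaptive choice of sensors.

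**4. What remains open.** Under ETH, Statement 2 rules out time $\exp(n^{o(1)})$ on instances of size $n$. It does not show that the exponent $\frac12$ in Statement 1 is optimal. The hard instances also offer a choice among sensors that are not Lehmann comparable. I do not know whether Lehmann ordering of the available sensors permits a faster algorithm.

## 4 Proof of Main Result Theorem 3.2

We first describe the idea. Because the chain is uncontrolled, the whole history is an adaptive TP2 experiment on the current state. The statistical distance generated by such an experiment is superadditive along the state axis. States that are far apart in this distance rarely both keep appreciable posterior mass. Hence the relevant states split into a few intervals, within which the history says little.

With $K$ intervals the relative entropy error is $\tilde O(1/K)$. Compressing once every $L$ steps gives total error $\tilde O(N/(LK))$, and planning costs $\exp(\tilde O(L+K))$. Balancing $L$ and $K$ gives the square root.

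For the negative results, we hide a small effect in the $\chi^2$ divergence of a short experiment. We then amplify it at an unstable fixed point.

### 4.1 Notation and Definitions

For probability vectors, write $\mathrm{KL}(p\|q)=\sum p\log(p/q)$ and $A(p,q)=\sum\sqrt{pq}$. Norms are Euclidean unless marked otherwise. We use the following standard facts.

- TP2 is preserved by products, transposition and scaling of rows or columns [20]. It is also preserved by repeating a row in place and by forming block-diagonal matrices.
- The total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $A^2\le1-\mathrm{TV}^2$.
- The best accuracy in deciding between two equally likely laws is $(1+\mathrm{TV})/2\ge1-A/2$.
- If $p\le\Gamma q$, then by [17, Lemma 5]
$$\mathrm{KL}(p\|q)\le(2+\log\Gamma)\,\|\sqrt p-\sqrt q\|^2.\tag{1}$$

**Lemma 4.1.** Let $p,q,r$ be three rows, in this order, of a TP2 stochastic matrix. Then $p(y)r(y)>0$ implies $q(y)>0$, and
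$$A(p,r)\le A(p,q)A(q,r).$$

*Proof.* Suppose $p(y)r(y)>0$, and choose $y'$ with $q(y')>0$. If $y'<y$, then $p(y')q(y)\ge p(y)q(y')>0$. If $y'>y$, then $q(y)r(y')\ge q(y')r(y)>0$. This proves the first claim.

Consequently $A(p,r)=\mathbb E_q[\sqrt{p/q}\,\sqrt{r/q}]$. On the support of $q$, the first factor decreases and the second increases. Chebyshev's covariance inequality gives the second claim. ∎

### 4.2 Three key results

Under A1, the law $\nu$ of $x_n$ does not depend on the policy. Fix an integer $K\ge2$ and put $\eta=1/(XK^2)$. Let $\mathcal S(n,K)$ consist of the beliefs
$$(1-\eta)\sum_iw_i\,\nu(\cdot\mid I_i)+\Big(1-(1-\eta)\sum_iw_i\Big)\frac{\mathbf 1}{X}.\tag{2}$$
Here the $I_i$ are at most $K$ disjoint intervals of positive $\nu$-mass. The $w_i$ are nonnegative multiples of $\eta$ with sum at most 1. There are $(XK)^{O(K)}$ such beliefs, and all their entries are at least $\eta/X$.

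**Theorem 4.2 (Beliefs are nearly histograms).** Assume A1–A3. There is an absolute constant $C$ such that, for every $n$ and every deterministic policy,
$$\mathbb E\min_{s\in\mathcal S(n,K)}\mathrm{KL}(\pi_n\|s)\le\frac{C\log^3(XK)}{K}.$$

*Proof.* We consider only states in the support of $\nu$.

**Step 1. Reduction to a static state.** Put $\ell_z(h_k)=\mathbb P(h_k\mid x_n=z)$, and call $z$ *alive* at $h_k$ if this is positive. For $k<n$ and alive $z$, let
$$Q_k(z,y)=\mathbb P(y_{k+1}=y\mid h_k,x_n=z).$$
Let $q$ be the law of $x_{k+1}$ given $h_k$. By A1,
$$Q_k(z,y)\ \propto\ \sum_x(P_{k+1}\cdots P_{n-1})_{xz}\,q(x)\,B_k(u_k)_{xy},$$
with a constant of proportionality that depends on $z$. So $Q_k$ is TP2. For a complete history $h=h_n$, with probability $\sigma(h)$,
$$\ell_z(h)=\prod_{k<n}Q_k(z,y_{k+1}),\qquad\pi_n(z)=\nu(z)\ell_z(h)/\sigma(h).$$

For states $a,b$ alive at $h$, define
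$$D(a,b)=-\sum_{k<n}\log A\big(Q_k(a,\cdot),Q_k(b,\cdot)\big).$$
Apply Lemma 4.1 at each step. It shows that the alive states form an interval of the support, and that
$$D(a,c)\ge D(a,b)+D(b,c)\qquad(a<b<c).\tag{3}$$

**Step 2. Two estimates for a pair of states.** The quantity $\sqrt{\ell_a\ell_b}\,e^{D(a,b)}$ is a product of the normalized kernels $\sqrt{Q_k(a,y)Q_k(b,y)}/A(Q_k(a,\cdot),Q_k(b,\cdot))$. Summing over histories where both states are alive gives
$$\sum_h\sqrt{\ell_a\ell_b}\;e^{D(a,b)}\le1.\tag{4}$$

For $\delta>0$, we also have
$$\sum_{h:\ a,b\text{ alive},\ D(a,b)\le\delta}\big(\sqrt{\ell_a}-\sqrt{\ell_b}\big)^2\le2\delta.\tag{5}$$
To see this, stop the history at time $n$, or when $a$ or $b$ dies, or just before a step that would raise the partial sum for $D$ above $\delta$. The last rule is legitimate because the $k$th summand is determined by $h_k$.

Over the stopped histories, $\ell_a$, $\ell_b$ and the product of normalized kernels each sum to 1. Thus $\sum\sqrt{\ell_a\ell_b}\ge e^{-\delta}$, and so $\sum(\sqrt{\ell_a}-\sqrt{\ell_b})^2\le2\delta$. Every history in (5) is one of the stopped histories, which proves (5).

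**Step 3. The partition.** Let $a_-$ and $a_+$ be the smallest and largest states with $\pi_n\ge\eta$. Call $h$ *good* if $D(a_-,a_+)\le2\log(1/\eta)$. By (4),
$$\mathbb E\sum_{a,b\text{ alive}}\sqrt{\pi_n(a)\pi_n(b)}\,e^{D(a,b)}\le\sum_{a,b}\sqrt{\nu(a)\nu(b)}\le X.$$
On a history that is not good, the sum inside the expectation exceeds $1/\eta$. Such histories therefore have probability at most $X\eta$.

Put $\delta=2\log(1/\eta)/K$. On a good history, partition $[a_-,a_+]$ from left to right, extending each interval while $D$ between its endpoints stays at most $\delta$. The left endpoints of consecutive intervals have $D>\delta$. By (3), there are at most $K$ intervals $I_i$, and $D\le\delta$ for every pair within one interval. On other histories use no intervals.

**Step 4. The error.** Let $\sqrt{\hat\pi}$ be the orthogonal projection of $\sqrt{\pi_n}$ onto the span of the vectors $\sqrt\nu\,\mathbf 1_{I_i}$. Put $e=\|\sqrt{\pi_n}-\sqrt{\hat\pi}\|^2$. Then $\hat\pi$ is a nonnegative combination of the $\nu(\cdot\mid I_i)$, with total mass $1-e$.

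On a good history, the posterior mass outside $[a_-,a_+]$ is at most $X\eta$. Writing each within-interval variance as a sum over pairs gives
$$e\le X\eta+\frac1{\sigma(h)}\sum_i\sum_{\substack{a<b\\a,b\in I_i}}\frac{\nu(a)\nu(b)}{\nu(I_i)}\big(\sqrt{\ell_a}-\sqrt{\ell_b}\big)^2.$$
Now use $\nu(I_i)\ge\nu([a,b])$, take expectations and apply (5):
$$\mathbb Ee\le2X\eta+2\delta\sum_{a<b}\frac{\nu(a)\nu(b)}{\nu([a,b])}\le2X\eta+2\delta\log X.$$
For the last inequality, note that
$$\frac{\nu(b)}{\nu([a,b])}\le\log\frac{\nu([a,b])}{\nu([a,b-1])}.$$
The sum over $b>a$ is therefore at most $\log(1/\nu(a))$, and the entropy of $\nu$ is at most $\log X$.

Round the interval masses of $\hat\pi$ down to multiples of $\eta$, and form $s$ by (2). Then
$$\|\sqrt{\hat\pi}-\sqrt s\|^2\le\|\hat\pi-s\|_1\le e+2(K+1)\eta.$$
Hence $\|\sqrt{\pi_n}-\sqrt s\|^2\le4e+4(K+1)\eta$. Applying (1) with $\Gamma=X/\eta$ completes the proof. ∎

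The second result converts this estimate into an algorithm. It combines the idea of a penalized information relaxation [13] with the sequence form of a strategy [14].

**Theorem 4.3 (Planning from approximate beliefs).** Assume A1, and let $N=ML$ and $\Gamma\ge1$. For $1\le j<M$, let $\mathcal S_j$ be a given finite set of rational beliefs whose entries are at least $1/\Gamma$. Suppose that some optimal deterministic policy satisfies
$$\sum_{j=1}^{M-1}\mathbb E\min_{s\in\mathcal S_j}\mathrm{KL}(\pi_{jL}\|s)\le\varepsilon^2/4.\tag{6}$$
Then one linear program yields an $\varepsilon$-optimal policy, and $J^*$ to within $\varepsilon$. Its size is polynomial in the length of the data, $(UY)^L$, $\Gamma$ and $1/\varepsilon$.

*Proof.* Put $\mathcal S_0=\{\pi_0\}$, and let $\mathcal S_M$ contain one dummy element. We call the elements of these sets *labels*.

**Step 1. Rules.** Block $j$ consists of the $L$ steps starting at time $jL$. Its *record* $\omega$ lists its actions and observations, followed by a next label $s'(\omega)\in\mathcal S_{j+1}$. A *rule* chooses the actions and the next label, possibly at random, using the preceding part of the record.

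Represent a rule by $\tau(\omega)$, the product of the probabilities of its choices in $\omega$. The nonnegative multiples of rules form a polyhedral cone. Indeed, give a weight to each prefix that ends in a choice, and require the weights at each decision point to sum to the weight of the preceding choice. At the first decision point they sum to a mass $|\tau|$. Ratios of weights recover the rule.

Start at state $x$ and apply the actions of $\omega$ as a fixed sequence. Let $W_j(x,\omega,x')$ be the probability of seeing the observations of $\omega$ and ending at $x'$, and put $W_j(x,\omega)=\sum_{x'}W_j(x,\omega,x')$. Let $R_j(x,\omega)$ be the expectation of the block reward times the indicator of those observations. Then
$$\sum_\omega\tau(\omega)W_j(x,\omega)=|\tau|.\tag{7}$$

**Step 2. The program.** For $0\le j<M$ and $s\in\mathcal S_j$, the variables are cone elements $\bar\tau_{js}$ and $\tau_{jsx}$, one of the latter for each state $x$. The constraints are
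$$|\tau_{0,\pi_0,x}|=\pi_0(x),\qquad|\bar\tau_{js}|=\sum_x|\tau_{jsx}|,\qquad\tau_{jsx}(\omega)\le\Gamma s(x)\bar\tau_{js}(\omega),$$
together with, for $j<M-1$,
$$|\tau_{j+1,s',x'}|=\sum_{s,x}\ \sum_{\omega:\,s'(\omega)=s'}\tau_{jsx}(\omega)W_j(x,\omega,x').$$
With $\phi(t)=t\log t$, define
$$\mathcal R=\sum_{j,s,x,\omega}\tau_{jsx}(\omega)R_j(x,\omega),$$
$$\mathcal K=\sum_{j,s,x,\omega}W_j(x,\omega)\,s(x)\bar\tau_{js}(\omega)\,\phi\!\left(\frac{\tau_{jsx}(\omega)}{s(x)\bar\tau_{js}(\omega)}\right).$$
Terms with zero denominator are zero.

Choose a rational piecewise linear convex function $\bar\phi$ with $\phi\le\bar\phi\le\phi+\varepsilon^2/(4M)$ on $[0,\Gamma]$. Polynomially many pieces suffice. Let $\bar{\mathcal K}$ be $\mathcal K$ with $\bar\phi$ in place of $\phi$. By (7), the coefficients of $\phi$ sum to 1 in each block. So
$$\mathcal K\le\bar{\mathcal K}\le\mathcal K+\varepsilon^2/4.$$
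Maximizing $\mathcal R-\bar{\mathcal K}/\varepsilon$ is a linear program of the stated size.

**Step 3. Every feasible point gives a policy.** Let $\mu$ use the rule $\bar\tau_{js}/|\bar\tau_{js}|$ in block $j$ when its label is $s$. If the mass is zero, it uses any rule. This is an admissible policy.

Compare it with an informed controller that sees the state $x$ at the start of each block and uses $\tau_{jsx}/|\tau_{jsx}|$. By the constraints, the informed controller reaches $(s,x)$ at block $j$ with probability $|\tau_{jsx}|$. Its expected reward is therefore $\mathcal R$.

Consider the two laws of the full trajectory, including the hidden states. Their density ratio is the product over blocks of the ratios of the two rules. Their relative entropy is thus
$$\mathcal K-\sum_{j,s,x}|\tau_{jsx}|\log\frac{|\tau_{jsx}|}{s(x)|\bar\tau_{js}|}\ \le\ \mathcal K,$$
where the inequality is the log-sum inequality. The total reward lies in $[0,1]$, so Pinsker's inequality gives
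$$J(\mu)\ge\mathcal R-\sqrt{\mathcal K/2}\ge\mathcal R-\bar{\mathcal K}/\varepsilon-\varepsilon/8.\tag{8}$$

**Step 4. The optimal policy gives a good feasible point.** Take the policy in (6). Label each history $h=h_{jL}$ by a minimizer in (6), and let $\pi_h$ be its belief. Let $\theta_h$ be the rule that continues this policy and this labeling from $h$. Summing over histories with label $s$, set
$$\tau_{jsx}=\sum_h\mathbb P(h)\pi_h(x)\theta_h,\qquad\bar\tau_{js}=\sum_h\mathbb P(h)\theta_h.$$
Here $|\tau_{jsx}|$ is the probability of label $s$ and state $x$ at time $jL$. Also $\pi_h(x)\le\Gamma s(x)$. So the constraints hold, and $\mathcal R=J^*$.

By Jensen's inequality,
$$s(x)\bar\tau_{js}(\omega)\,\phi\!\left(\frac{\tau_{jsx}(\omega)}{s(x)\bar\tau_{js}(\omega)}\right)\le\sum_h\mathbb P(h)\theta_h(\omega)\,\pi_h(x)\log\frac{\pi_h(x)}{s(x)}.$$
Multiply by $W_j(x,\omega)$ and sum, using (7) and (6). This gives $\mathcal K\le\varepsilon^2/4$, so the program has value at least $J^*-\varepsilon/2$. By (8), an optimal solution gives $J(\mu)\ge J^*-\varepsilon$. Also by (8), the value is at most $J^*+\varepsilon/8$. ∎

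For the third result, an *episode* $\mathcal E$ consists of:

- states $0,1,2,\dots$, and a probability law on the nonzero states, called the *on-law*;
- a finite sequence of uncontrolled TP2 transitions that fix 0 and never enter 0 from another state;
- at each step, a choice of TP2 sensors whose row 0 is strictly positive.

The episode is *off* if it starts at 0, and *on* if it starts from the on-law. For a given policy, let $\Lambda$ be the likelihood ratio of on to off for the observed record. Define the *strength*
$$\chi(\mathcal E)=\max_{\text{policies}}\mathbb E_{\rm off}(\Lambda-1)^2.$$
The *accuracy* of $\mathcal E$ is the best probability of guessing on or off when the two are equally likely. It is the value of a detection problem satisfying A1–A3.

**Theorem 4.4 (Amplification).** Let $\mathcal E$ be an episode with $\Lambda\le3$ on all records. Let $\frac18\le c_-<c_+\le1$ and $0<\varepsilon<\frac14$ be rational, and put $\Delta=\varepsilon(c_+-c_-)$. In time polynomial in the length of the data and $1/\Delta$, one can construct an episode $\mathcal E^*$ such that
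$$\chi(\mathcal E)\ge c_+\ \Rightarrow\ \text{accuracy of }\mathcal E^*\ge1-\varepsilon,$$
$$\chi(\mathcal E)\le c_-\ \Rightarrow\ \text{accuracy of }\mathcal E^*\le\tfrac12+\varepsilon.$$
The new episode has $O(\log(1/\Delta))$ more states and is $\Delta^{-O(1)}$ times as long. Its sensors are those of $\mathcal E$ with row 0 repeated. Its transitions and on-law do not depend on the sensors of $\mathcal E$.

Iteration near an unstable fixed point is familiar from the amplification of Boolean formulas [15]. Here the iterated quantity is a divergence.

*Proof.* **Step 1. Nesting.** Given $v\in(0,1]$ and an integer $R$, define $\mathcal E[v,R]$ as follows. Add a new off state below all the old states. It stays fixed and emits observations as the old state 0 does. When the new episode is on, run $R$ consecutive copies of $\mathcal E$. Before each copy, redraw the state: use the old on-law with probability $v$, and the old state 0 otherwise.

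The redrawing matrix is block diagonal with blocks of rank one, so it is TP2. Thus $\mathcal E[v,R]$ is an episode. Its likelihood ratio is
$$\prod_{i=1}^R\big(1+v(\Lambda_i-1)\big),\tag{9}$$
where $\Lambda_i$ is the ratio for copy $i$.

Under off, and given the earlier copies, $\Lambda_i$ has mean 1 and variance at most $\chi(\mathcal E)$. Therefore, even for policies that adapt across copies,
$$\chi(\mathcal E[v,R])\le F(\chi(\mathcal E)),\qquad F(c)=(1+v^2c)^R-1.\tag{10}$$

**Step 2. The fixed point.** Take $R=55^2$. A number $c>0$ is fixed by $F$ when $v^2=((1+c)^{1/R}-1)/c$. The right side is a chord slope of a strictly concave function. Its derivative is negative and bounded away from zero on $[\frac18,1]$. Bisection therefore gives a rational $v$, with $O(\log(1/\Delta))$ bits, whose fixed point satisfies
$$\tfrac12(c_-+c_+)\le c_0\le c_+.$$

Put $a=Rv^2$. From $1+ac_0\le1+c_0\le e^{ac_0}$ we get $\log2\le a\le1$. In particular $v\le1/55$.

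The polynomial $F$ has nonnegative coefficients and linear term $ac$. Keeping its quadratic term in the equation $F(c_0)=c_0$ gives
$$1-a\ge\frac{R-1}{2R}\,a^2c_0>\frac1{40}.$$
Hence, for $0\le\theta\le1$,
$$\frac{F(\theta c_0)}{c_0}\le a\theta+(1-a)\theta^2\le\theta\Big(1-\frac{1-\theta}{40}\Big).\tag{11}$$

Let $\mathcal E_0=\mathcal E$ and $\mathcal E_{i+1}=\mathcal E_i[v,R]$. We take $\mathcal E^*=\mathcal E_t[1,R']$, with $R'$ and $t$ chosen below.

**Step 3. Strength at least $c_+$.** Use a maximizing policy in $\mathcal E$. Keep its record with probability $c_0/\chi(\mathcal E)$, and otherwise erase it. The resulting likelihood ratio has variance exactly $c_0$ under off, and third moment at most 27.

Use this procedure independently in every copy. By (9), the variance stays equal to $c_0$ at every level. If $\mathbb E\Lambda^3\le55$ at one level, then the third moment at the next level is
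$$\big(1+3v^2c_0+v^3\,\mathbb E(\Lambda-1)^3\big)^R\le e^{3+55v}\le e^4<55.$$
So at every level $\mathbb E|\Lambda-1|^3\le56$. By Cauchy–Schwarz,
$$\mathbb E|\Lambda-1|\ge c_0^2/56\ge1/3584.$$
The affinity between on and off is thus at most an absolute constant less than 1. Affinities multiply under independent repetition. Hence $R'=O(\log(1/\varepsilon))$ repetitions give accuracy at least $1-\varepsilon$, whatever the value of $t$.

**Step 4. Strength at most $c_-$.** Start from $\theta=c_-/c_0$, for which $1-\theta\ge(c_+-c_-)/2$. The last map in (11) multiplies $(1-\theta)/\theta$ by at least $41/40$. By (10), some $t=O(\log(1/\Delta))$ gives $\chi(\mathcal E_t)\le\varepsilon^2/R'$. Then
$$\chi(\mathcal E^*)\le e^{\varepsilon^2}-1\le4\varepsilon^2,$$
so the accuracy is at most $\frac12+\varepsilon$. ∎

### 4.3 Proof of Theorem 3.2

***Statement 1 (Planning).*** Put
$$L=\min\{N,\lceil\lambda^{3/2}\sqrt N/\varepsilon\rceil\},\qquad M=\lceil N/L\rceil.$$
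Pad the horizon to $ML$ with identity transitions, uninformative sensors and zero rewards. If $M=1$, then (6) is vacuous.

Otherwise take $K=C'L$, $\mathcal S_j=\mathcal S(jL,K)$ and $\Gamma=X/\eta$. By Theorem 4.2, the left side of (6) is at most
$$\frac NL\cdot\frac{C\log^3(XK)}K.$$
Since $L^2\ge N\lambda^3/\varepsilon^2$, this is at most $\varepsilon^2/4$ for a large enough absolute constant $C'$.

Now apply Theorem 4.3. Both $(UY)^L$ and $|\mathcal S_j|$ are $\exp(O(L\lambda))$, which gives the running time. The policy remembers only the time, its label and the record of the current block. These take $O(L\lambda)$ bits. ∎

The remaining statements use the following *game*. It has $n$ rounds and $d\ge2$ coordinates. In round $t$ the player selects a vector $a_t\in[-\frac12,\frac12]^d$ from a menu of at most two vectors. The player then sees an independent variable
$$\zeta_t=\begin{cases}1&\text{with probability }1-p_t,\\-(1-p_t)/p_t&\text{with probability }p_t,\end{cases}$$
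where $0<p_t\le\frac12$ is given. At the end the player selects a coordinate $j$ and earns $Z_j$, where $Z=\sum_t\zeta_ta_t$. Let $G$ be the optimal expected payoff.

We encode the game in an episode with a static state in $\{0,\dots,3d\}$ and a uniform on-law. Fix a slope $\beta\in\{1,2\}$, and define
$$\psi_a(x)=\beta x+\sum_ja(j)\mathbf 1\{x=3j-1\},\qquad g_j(x)=\frac{x+w_j(x)/4}{3d}.$$
Here $w_j$ equals $(-1,2,-1)$ on $(3j-2,3j-1,3j)$ and vanishes elsewhere. Both $\psi_a$ and $g_j$ increase in $x$ and vanish at 0, and $g_j\le1$.

The sensors are as follows.

- In round $t$, the sensor for $a$ outputs $\zeta$ with probability $\mathbb P(\zeta_t=\zeta)(1+\alpha\zeta\psi_a(x))$.
- In one final round, sensor $j$ outputs $\zeta=\pm1$ with probability $(1+\zeta g_j(x))/2$.

Menus are padded by repetition to $U=d$ actions. Each sensor is binary and its higher output becomes more likely as $x$ increases, so it is TP2.

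**Lemma 4.5.** Put $\kappa=(6d+1)n/\min_tp_t$ and $\bar g=(3d+1)/(6d)$. If $0<\alpha\kappa\le\frac14$, this episode has $\Lambda\le3$ and
$$\chi=\bar g^2+\frac{\alpha\bar g}{9d^2}\,G+O(\alpha^2\kappa^2),\tag{12}$$
with an absolute implied constant.

*Proof.* Under off, the first $n$ outputs have the law of the game. So policies correspond to strategies of the player. Write $\langle\cdot\rangle$ for the average over $x=1,\dots,3d$, and put
$$\ell=\prod_t(1+\alpha\zeta_t\psi_{a_t}),\qquad S=\sum_t\zeta_t\psi_{a_t}.$$
Then $|S|\le\kappa$, $0<\ell<\frac32$ and $\ell=1+\alpha S+O(\alpha^2\kappa^2)$.

If the final output is $\zeta$, then $\Lambda=\langle\ell\rangle+\zeta\langle\ell g_j\rangle\le3$. We have $\mathbb E\langle\ell\rangle=1$, and $\langle g_j\rangle=\bar g$ for every $j$. Averaging over $\zeta$ therefore gives
$$\mathbb E_{\rm off}(\Lambda-1)^2=\bar g^2+2\alpha\bar g\,\mathbb E\langle Sg_j\rangle+O(\alpha^2\kappa^2).$$

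Each $S(x)$ has mean zero, so the term $x/(3d)$ of $g_j$ contributes nothing. Since $\sum_xxw_j(x)=0$, we have $\langle Sw_j\rangle=2Z_j/(3d)$. Hence $\mathbb E\langle Sg_j\rangle=\mathbb EZ_j/(18d^2)$. Maximizing over strategies proves (12). ∎

***Statement 2 (Hardness).*** In stochastic satisfiability, the variables of a CNF formula are set in order. Some are set by a player and the rest by fair coins. Condon, Feigenbaum, Lund and Shor [16] proved that approximating the maximal expected number of satisfied clauses within some constant factor is PSPACE-hard. For nonempty clauses this number is at least $\frac12$. So it suffices to compute it within a small additive constant.

Let there be $n$ variables, of which the player sets $n_c$. Add clauses $z_t\vee\neg z_t$, at least one for each variable, until there are $2^b$ clauses. Index the clauses by $i\in\{\pm1\}^b$.

The game has one coordinate $(i,l)$ for each literal $l$ in each clause $i$. Let $e_t$ equal $1$ on coordinates with $l=z_t$, equal $-1$ on those with $l=\neg z_t$, and equal 0 elsewhere. The rounds are:

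- for a random variable $z_t$, menu $\{e_t\}$ and $p_t=\frac12$;
- for a chosen variable $z_t$, menu $\{e_t,-e_t\}$ and $p_t=p$, a small number;
- then, for $k=1,\dots,b$, a round with fair signs whose only vector has entry $2i_k$ at $(i,l)$.

Call a negative outcome in a chosen round *rare*, and let the player take the best coordinate at the end. There are three cases.

If no rare outcome occurs, the last $b$ signs select a uniform clause. The payoff is $2b+1$ if that clause is satisfied and $2b-1$ otherwise, since the coordinates of other clauses are at most $2b-3$.

If exactly one rare outcome occurs, the payoff is $1/p+O(b)$, because both literals of every variable appear. This case has probability $n_cp(1-p)^{n_c-1}$ under every strategy.

Two or more rare outcomes have probability at most $n^2p^2$, and the payoff then has absolute value $O(1/p+b)$.

It follows that
$$G=n_c+2b-1+2\Phi+O(n^2bp),$$
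where $\Phi$ is the optimal expected fraction of satisfied clauses. Take $p$ inverse polynomially small, and divide all vectors by 4 to put them in the required range. It now suffices to find the game value within an inverse polynomial error $\xi$.

Consider a point $\gamma$ on a grid of spacing $\xi$ covering the polynomially bounded range of $G$. Take $\beta=1$, and put
$$c(G)=\bar g^2+\alpha\bar gG/(9d^2),\qquad c_-=c(\gamma+\xi/4),\qquad c_+=c(\gamma+3\xi/4).$$
Since $\frac14<\bar g^2\le\frac49$, an inverse polynomial choice of $\alpha$ puts $c_\pm$ in $[\frac18,1]$. It also makes the remainder in (12) at most $\alpha\bar g\xi/(36d^2)$. Then $G\le\gamma$ implies $\chi\le c_-$, and $G\ge\gamma+\xi$ implies $\chi\ge c_+$.

Theorem 4.4 produces a detection problem of polynomial size. Its value is at most $\frac12+\varepsilon$ in the first case and at least $1-\varepsilon$ in the second. Querying every grid point locates $G$ within $\xi$. ∎

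***Statement 3 (Lehmann precision).*** Take $d=2$ and one round with a fair sign. We compare two episodes with the same two final sensors.

- For $\bar B$, take $\beta=1$ and the single vector $a=(\frac12,-\frac12)$. Then $G=\frac12$.
- For $B$, take $\beta=2$ and the single vector $a=0$. Then $G=0$.

By (12), their strengths are $\bar g^2+\alpha\bar g/72+O(\alpha^2)$ and $\bar g^2+O(\alpha^2)$, respectively. For a small fixed $\alpha$, they are separated by rational constants $c_-<c_+$ in $[\frac18,1]$.

It remains to compare the first-round sensors. In state $x$ they output $+1$ with probabilities
$$b(x)=\tfrac12(1+2\alpha x),\qquad\bar b(x)=\tfrac12(1+\alpha\psi_a(x)),$$
where $\psi_a$ has slope 1 and increments in $[\frac12,\frac32]$. Since $2>\frac32$, expanding logarithms shows that, for small $\alpha$,
$$\frac{b(x')}{b(x)}\ge\frac{\bar b(x')}{\bar b(x)},\qquad\frac{1-b(x')}{1-b(x)}\le\frac{1-\bar b(x')}{1-\bar b(x)}$$
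when $x'=x+1$. Multiplying these inequalities extends them to all $x<x'$.

So, for every pair of states, the two posteriors under $\bar B$ lie between the two posteriors under $B$. This is Blackwell dominance on that pair. Hence $B$ Lehmann dominates $\bar B$.

Apply Theorem 4.4 to both episodes with the same $c_\pm$ and $\varepsilon$. It produces the same chain for both, and repeating row 0 preserves Lehmann dominance. The accuracies are at least $1-\varepsilon$ with $\bar B$ and at most $\frac12+\varepsilon$ with $B$. ∎

***Time-invariant form.*** Replace states and observations by pairs $(k,x)$ and $(k,y)$, ordered lexicographically. Send the last layer to an absorbing top state. Give the first layer and the top state their own deterministic observations. The resulting matrices are time invariant, and their block structure makes them TP2.

Give reward 0 before the last layer and reward 1 in the top state. In the last layer, let the guess "off" earn $\frac12$, and let the guess "on" earn $\mathbf 1\{\text{on}\}$. These rewards increase in the state for each action. The optimal discounted reward equals $\rho^{N-1}J^*/2$ plus a constant that does not depend on the sensors.

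In the example of Statement 3 we have $b\ge\bar b$. Thus the differences of distribution functions in condition A6 of [1] never change sign. Condition A7 of [1] holds with equality, because the two models agree on the first and last observations. All hypotheses of [1, Theorem 3.4(1)] therefore hold, and its conclusion fails for every $\rho\in(0,1)$.

### 4.4 Proof of Theorem 3.3

We use a standard consequence of the sparsification lemma [18] and the quasilinear PCP theorem [19]. Under ETH there is $\delta>0$ such that, for every $c>0$, time $\exp(O(m^{1-c}))$ does not suffice to distinguish the following two kinds of 3CNF formulas with $m$ clauses: those that are satisfiable, and those in which at most a fraction $1-\delta$ of the clauses can be satisfied.

We may assume that no clause is a tautology. Let $\Phi$ be the maximal satisfiable fraction. The reductions follow the pattern of [5], with $X=2m$ and the horizon padded to $N=3m+1$.

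*Without A3.* The state is a static uniform pair $(i,b)$, where $i$ is a clause and $b$ is a bit. At step $t$, sensor $u\in\{0,1\}$ raises an alarm exactly when $b=1$ and setting $z_t=u$ satisfies clause $i$. The final task is to guess $b$. Until its first alarm, a deterministic policy follows a fixed assignment. It is optimal to guess $b=1$ after an alarm and $b=0$ otherwise. So $J^*=(1+\Phi)/2$.

*Without A2.* In the same model, the two alarm sets at each step are disjoint. Relabel the states at that step so that one set is at the bottom and the other is at the top. After ordering the outputs accordingly, both sensors are threshold sensors and hence TP2. The transitions become permutations, and the value is unchanged.

*Without A1.* Order the pairs $(i,b)$ lexicographically. Start with $i$ uniform and $b=0$, and use uninformative sensors. At step $t$, action $u$ sets $b=1$ if $z_t=u$ satisfies clause $i$. These maps are nondecreasing, so their matrices are TP2. With final reward $b$, we have $J^*=\Phi$.

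In each case, accuracy $\varepsilon_0=\delta/5$ distinguishes the two kinds of formulas. ∎
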